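# Bounded degree relaxations with a level independent of the number of followers for a class of robust monotone equilibrium constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the level that bounded degree hierarchies need on the Karush–Kuhn–Tucker form of a robust equilibrium constrained polynomial problem with $n$ leader variables and $m$ follower variables. The lower-level set is polyhedral. The equilibrium map is a monotone linear map plus an average of low-dimensional monotone polynomial maps, and the data are normalized and dominated by the symmetric part of the linear map. When the lower-level set does not depend on the leader, one sum-of-squares (SOS) block of degree two gives error $O(k^{-1/(n+2)})$ at level $k$. The constant is independent of $m$ and of the number of constraints. Upper-level constraints enter through a penalty parameter, and moving right-hand sides with bounded multipliers give a smaller exponent. The SOS block cannot be replaced by a diagonally dominant (DSOS) or scaled diagonally dominant (SDSOS) one. With the natural multiplier bounds, the same class contains instances on which the SOS relaxation is exact at level two, while the DSOS and SDSOS relaxations of every degree give nothing beyond the trivial bound up to level $m^{\Omega(1)}$. We also give a sparse hierarchy of polynomial size for this class and an application to electric vehicle fleets.

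**Keywords** Global optimization · Equilibrium constraint · Robust optimization · Sums of squares · Degree bounds

## 1 Introduction

In many equilibrium constrained problems a leader chooses a few prices and a large population responds. The formulation then has a variable for every decision of every follower and a multiplier for every lower-level constraint. Under polytopic uncertainty, each constraint is also repeated for every vertex of the uncertainty set.

**Robust equilibrium constrained polynomial programs.** We consider
$$
\begin{aligned}
\min_{x\in[-1,1]^n,\;y}\ \big\{f(x,y)\ \big|\ & h_j(x,y,u)\le 0\ \ \forall j,\ \forall u\in U,\\
&y\in Z(x):=\{z\in[-1,1]^m\mid g_l(x,z,v)\ge0\ \ \forall l,\ \forall v\in V\},\\
&\langle\Gamma(x,y),z-y\rangle\ge0\ \ \forall z\in Z(x)\big\},
\end{aligned}\tag{REP}
$$
where $U$ and $V$ are polytopes, and the data are polynomial in $(x,y,z)$ and affine in $u$ and $v$.

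Chuong, Yu, Eberhard, Li and Liu [5] applied the bounded degree hierarchies of [4, 14] to such problems. At level $k$, a lower bound is certified by products of at most $k$ constraints plus one DSOS, SDSOS or SOS polynomial of fixed degree $d$. They proved asymptotic convergence, recommended SDSOS on numerical grounds, and named the large number of variables as the obstacle to applications. This leaves two questions. Must the level grow with the size of the equilibrium system? Does the answer depend on which of the three cones is used?

To our knowledge, existing results answer neither question. Convergent semidefinite relaxations for polynomial equilibrium constraints were also given in [12]. Lasserre, Toh and Yang [14] proved first-level exactness for SOS-convex problems, but (REP) is nonconvex. Degree bounds for positivity certificates have advanced considerably [2, 11]. For the products used here, however, the general bound of [11] involves the number of variables, a Łojasiewicz exponent and a constant depending on the constraints.

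We answer both questions for the class given by Assumptions A–C below. It allows an arbitrary monotone linear interaction between followers, together with nonlinear individual and aggregate terms. Suppose for the moment that $Z(x)$ does not depend on $x$ and that there are no constraints $h_j$.

* With $d=2$, the SOS hierarchy has error $O(k^{-1/(n+2)})$ uniformly in $m$ (Theorem 3.1). For fixed accuracy and fixed parameters of the class, its size is therefore polynomial.
* No uniform bound holds for the DSOS or SDSOS hierarchy, even if $d$ grows. They can need level $m^{\Omega(1)}$, and hence size $\exp(m^{\Omega(1)})$, to improve on the trivial bound (Theorem 3.3).
* Under an additional condition, satisfied by the aggregative charging game of Sect. 4, even the linear programming (LP) hierarchy has uniform error $O(k^{-1/2})$.

We use ordinary multipliers, as polyhedrality permits, whereas [5] normalizes Fritz John multipliers to a sphere. All our theorems refer to the former formulation. They concern the strength of the relaxations: approximating the optimum by gridding a few nonconvex variables is a classical idea [17].

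The upper bound uses the standard two-point argument for monotone variational inequalities [9] and Bernstein approximation as in [6]. These give a separate SOS term near each leader decision, while the hierarchy allows only one term in total. The main step shows that all these terms share one quadratic form, up to a remainder whose rank does not depend on $m$.

The lower bound draws on the locally tree-like constructions for Sherali–Adams relaxations in [3, 7]; see [13] for the related weakness of SDSOS on the Boolean cube. Here the construction must also satisfy the equilibrium equations exactly and remain nonnegative on products of multipliers.

Section 2 states the assumptions and derives a local certificate. Section 3 proves the two main theorems. Section 4 treats electric vehicle charging, and Sect. 5 concludes.

## 2 Preliminaries and local certificates

We write $|\cdot|$ for the Euclidean norm and $\|p\|_1$ for the sum of the absolute values of the coefficients of a polynomial, polynomial map or vector. For a matrix $P\succeq0$, put $\|y\|_P^2=y^TPy$.

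The cone $\mathbf{SOS}_d$ consists of the sums of squares of degree at most $d$. Its subcone $\mathbf{SDSOS}_d$ consists of the sums of squares of binomials and contains $\mathbf{DSOS}_d$; see [1].

Replacing $U$ and $V$ by their vertices, we write the constraints as $h_j(x,y)\le0$ and $g_l(x,z)\ge0$. The inequalities $1\pm z_i\ge0$ are included among the $g_l$. We assume that (REP) is feasible. Fix integers $n,\nu,\delta\ge1$ and a number $\kappa\ge1$.

**Assumption A (polyhedral lower level).** We have $g_l(x,z)=e_l+c_l^Tx-G_l^Tz$, and $Z(x)\ne\emptyset$ for all $x\in[-1,1]^n$. Numbers $R_l>0$ are given such that every equilibrium $y$ at every such $x$ has a multiplier satisfying
$$
H:=\Gamma(x,y)+\sum_l\lambda_lG_l=0,\qquad \lambda_lg_l(x,y)=0,\qquad 0\le\lambda_l\le R_l. \tag{2.1}
$$
Moreover, $\chi:=\sum_lR_l\|c_l\|_1\le\kappa$.

Equilibria exist because $Z(x)$ is compact and convex [9]. Bounds $R_l$ always exist, since multipliers can be supported on linearly independent normals. We call $Z$ *fixed* if all $c_l=0$. In that case $\chi=0$, and the size of the $R_l$ is irrelevant.

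**Assumption B (structure).** There are weights $\omega_s\ge0$ with sum one, and matrices $A_s\in\mathbb R^{\nu\times m}$ whose rows have $\ell_1$-norm at most one, such that
$$
\begin{aligned}
\Gamma(x,y)&=My+q_0+\sum_s\omega_sA_s^T\Phi_s(x,A_sy),\\
f(x,y)&=y^TQy+\sum_s\omega_s\varphi_s(x,A_sy),\qquad
h_j(x,y)=\sum_s\omega_s\psi_{js}(x,A_sy).
\end{aligned}
$$
Here $Q$ is symmetric. Each of $\Phi_s,\varphi_s,\psi_{js}$ has degree at most $\delta$ and coefficient norm at most $\kappa$. For each $x\in[-1,1]^n$, the map $\Phi_s(x,\cdot)$ is monotone on $[-1,1]^\nu$.

**Assumption C (normalization and domination).** With $S=(M+M^T)/2$ and $\Omega=\sum_s\omega_sA_s^TA_s$,
$$
S\succeq0,\qquad \|y\|_S\le1\ \text{ on }[-1,1]^m,\qquad \Omega\preceq\kappa S,\qquad -\kappa S\preceq Q\preceq\kappa S .
$$

A block $A_sy$ may be one follower's decision or a vector of aggregates. The number of blocks, the vector $q_0$ and the skew part of $M$ are unrestricted. Neither $f$ nor $h_j$ need be convex. Until the end of Sect. 3.1, $C$ denotes constants depending only on $n,\nu,\delta,\kappa$.

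**The cone of products.** Let $\bar g_l$ and $\bar h_j$ be positive upper bounds for $g_l$ and $-h_j$ on $[-1,1]^{n+m}$. Following [5], let $\mathcal K_k\subset\mathbb R[x,y,\lambda]$ be the convex cone generated by products of at most $k$ of the following factors:

* $\widehat G$ and $1-\widehat G$, where $\widehat G$ is one of $(1\pm x_i)/2$, $g_l/\bar g_l$, $-h_j/\bar h_j$, $\lambda_l/R_l$;
* $\pm\widehat H$ and $1\pm\widehat H$, where $\widehat H$ is a component of $H$ or one of the $\lambda_lg_l$.

Then $\mathcal K_k\mathcal K_{k'}\subset\mathcal K_{k+k'}$. Every affine function of $y$ that is nonnegative on $[-1,1]^m$ belongs to $\mathcal K_1$.

Let $\mathcal H_{N,r}\subset\mathbb R[w_1,\dots,w_N]$ be the cone generated by products of at most $Nr$ factors $1\pm w_i$. The next lemma is a standard Bernstein estimate.

**Lemma 2.1.** *If $p\ge0$ on $[-1,1]^N$ and $\deg p\le e\le r$, then $p+e^2\|p\|_1/r\in\mathcal H_{N,r}$.*

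*Proof.* Let $W_i$ be the average of $r$ random signs with mean $w_i$, all signs being independent. Put $B_rp(w)=\mathbb E\,p(W)$. This is a nonnegative combination of Bernstein polynomials, so it lies in $\mathcal H_{N,r}$.

Expanding the averages writes $B_r(w^\beta)$ as an average of monomials of degree at most $|\beta|$. The monomial equals $w^\beta$ unless some sign is sampled twice, which has probability at most $|\beta|^2/(2r)$. Hence $\|p-B_rp\|_1\le e^2\|p\|_1/r$.

Finally, the identity
$$
2(1\pm uv)=(1+u)(1\pm v)+(1-u)(1\mp v)
$$
shows by induction that $1\pm w^\beta\in\mathcal H_{N,r}$ for $|\beta|\le r$. Therefore $p-B_rp+\|p-B_rp\|_1\in\mathcal H_{N,r}$. □

For $r\ge\delta+1$, let $\mathcal M_r$ be the cone generated by $\mathcal K_2$ and the polynomials
$$
p(x,A_sy)\quad(p\in\mathcal H_{n+\nu,r}),\qquad p(2\lambda_l/R_l-1,\,x_i)\quad(p\in\mathcal H_{2,r}),
$$
with $\deg p\le\delta+1$ in both cases. Then $\mathcal M_r\subset\mathcal K_{(n+\nu)r}$. We write $p\le_rp'$ if $p'-p\in\mathcal M_r$. By Lemma 2.1,
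$$
D_a:=|x-a|^2+16n/r\in\mathcal M_r\qquad(a\in[-1,1]^n).
$$

Fix $\tau\ge0$. For each $a\in[-1,1]^n$, choose any equilibrium $y^a$ with a multiplier $\lambda^a$ as in (2.1), and put
$$
F(a)=f(a,y^a)+\tau\max\{0,\max_jh_j(a,y^a)\}.
$$

**Proposition 2.2 (Local certificate).** *Let Assumptions A–C hold. Let $r\ge\delta+1$, $\eta\in(0,1]$, $\zeta\in[r^{-1/2},1]$ and $\theta=\eta/(1+\tau)$. Define*
$$
P=\theta Q-\Omega+(4\kappa+2)\big(S-\Omega/(2\kappa)\big). \tag{2.2}
$$
*Then $S\preceq P\preceq CS$. For every $a\in[-1,1]^n$ there is $\xi^a\in\mathbb R^m$ with $\|\xi^a\|_P\le C$ and*
$$
\|y-\xi^a\|_P^2\ \le_r\ \theta\,(f-F(a))+C(\eta^2+D_a+1/r)+C\chi(\zeta+D_a/\zeta). \tag{2.3}
$$
*If $Q=0$, one can take $\xi^a=y^a$.*

*Proof.* The bounds on $P$ follow from Assumption C. Put $\Delta=y-y^a$ and $w_s^a=A_sy^a$.

*Step 1: the equilibrium conditions.* Let $T_a=-\sum_l(\lambda_l-\lambda_l^a)\,c_l^T(x-a)$. Using (2.1) at $(a,y^a,\lambda^a)$, we obtain the polynomial identity
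$$
\begin{aligned}
T_a-\langle\Gamma(x,y)-\Gamma(a,y^a),\Delta\rangle
={}&-\langle H,\Delta\rangle-\sum_l\lambda_lg_l(x,y)\\
&+\sum_l\lambda_lg_l(a,y^a)+\sum_l\lambda_l^ag_l(x,y).
\end{aligned}\tag{2.4}
$$
The right side lies in $\mathcal K_2$, because each $\Delta_i$ is a linear combination of $1+y_i$ and $1-y_i$.

Write $T_a=\sum_{l,i}R_l|c_{li}|\,t_{li}(x_i-a_i)$, where $t_{li}$ is affine in $\lambda_l$ and $|t_{li}|\le1$ on $[0,R_l]$. The polynomial
$$
\zeta+(x_i-a_i)^2/\zeta-t_{li}(x_i-a_i)
$$
is nonnegative on $[-1,1]^2$ in the variables $(2\lambda_l/R_l-1,x_i)$, and its coefficient norm is at most $C/\zeta$. Lemma 2.1 and $1/(r\zeta)\le\zeta$ give $T_a\le_rC\chi(\zeta+D_a/\zeta)$.

Monotonicity in $w$ and the Lipschitz bound in $x$ give, on $[-1,1]^{n+\nu}$,
$$
\langle\Phi_s(x,w)-\Phi_s(a,w_s^a),\,w-w_s^a\rangle\ge-C|x-a||w-w_s^a|\ge-\frac{|w-w_s^a|^2}{2\kappa}-C|x-a|^2 .
$$
The difference of the two outer expressions is a polynomial of degree at most $\delta+1$ and coefficient norm at most $C$. Apply Lemma 2.1 to it, substitute $w=A_sy$, and average over $s$. Together with (2.4), this yields
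$$
\Delta^T\big(S-\Omega/(2\kappa)\big)\Delta\ \le_r\ C(D_a+1/r)+C\chi(\zeta+D_a/\zeta). \tag{2.5}
$$

*Step 2: the objective.* If $(a,y^a)$ violates an upper-level constraint, let $h_j$ be a most violated one and set $\tau_a=\tau$. Otherwise set $\tau_a=0$. In both cases $F(a)=(f+\tau_ah_j)(a,y^a)$ and $f+\tau_ah_j\le_rf$.

The polynomial $\tilde\varphi_s=(\varphi_s+\tau_a\psi_{js})/(1+\tau)$ has coefficient norm at most $\kappa$. Hence, on the cube,
$$
\eta\big(\tilde\varphi_s(x,w)-\tilde\varphi_s(a,w_s^a)\big)+|x-a|^2+|w-w_s^a|^2+C\eta^2\ge0 .
$$
Apply Lemma 2.1, average over $s$, and add the term involving $Q$. We get
$$
\Delta^T(\theta Q-\Omega)\Delta+2\theta(y^a)^TQ\Delta\ \le_r\ \theta(f-F(a))+C(\eta^2+D_a+1/r). \tag{2.6}
$$

*Step 3: completing the square.* Add $4\kappa+2$ times (2.5) to (2.6). The left side becomes $\|\Delta\|_P^2+2\theta(y^a)^TQ\Delta$. For every $z\in\mathbb R^m$,
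$$
|(y^a)^TQz|\le\kappa\|y^a\|_S\|z\|_S\le\kappa\|z\|_P .
$$
So $\theta Qy^a=Pb$ for some $b$ with $\|b\|_P\le\kappa\eta$. With $\xi^a=y^a-b$, the left side equals $\|y-\xi^a\|_P^2-\|b\|_P^2$. This proves (2.3). □

The matrix $P$ does not depend on $a$. This fact is what allows a single SOS block in the next section.

## 3 Bounded degree hierarchy relaxations

**Bounded degree relaxation problems.** For $\mathcal C\in\{\{0\},\mathbf{DSOS}_d,\mathbf{SDSOS}_d,\mathbf{SOS}_d\}$, define
$$
\operatorname{val}_k(\mathcal C)=\sup\{t\mid f-t\in\mathcal K_k+\mathcal C\}.
$$
The choice $\mathcal C=\{0\}$ is the LP hierarchy.

**Sparse relaxation problems.** For $\alpha\in\{0,\dots,r\}^n$, put
$$
b_\alpha(x)=2^{-nr}\prod_{i=1}^n\binom r{\alpha_i}(1+x_i)^{\alpha_i}(1-x_i)^{r-\alpha_i},\qquad x_i^\alpha=2\alpha_i/r-1,
$$
and define
$$
\operatorname{val}^{\rm sp}_r=\sup\Big\{t\ \Big|\ f-t\in\sum_\alpha b_\alpha\cdot\big(\mathcal M_r+\mathbf{SOS}_2[y]\big)\Big\}.
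$$
This semidefinite program has $(r+1)^n$ blocks of order $m+1$. For fixed $n,\nu,\delta$, its size is polynomial in $r$, in $m$, and in the numbers of constraints and blocks.

Evaluating a certificate at a feasible point and its multiplier shows that all these values are at most $\operatorname{val}(\mathrm{REP})$.

### 3.1 Convergence independent of the number of followers

Let $v_\tau$ be the infimum of $f+\tau\max\{0,\max_jh_j\}$ over all $x\in[-1,1]^n$ and all equilibria $y$ at $x$. We have $v_\tau=\operatorname{val}(\mathrm{REP})$ if $\tau$ is an exact penalty parameter. In particular, this holds with $\tau=0$ when there are no constraints $h_j$.

**Theorem 3.1 (Uniform convergence).** *Let Assumptions A–C hold. Set*
$$
(p,q)=\Big(\frac1{n+2},\frac12\Big)\ \text{ if $Z$ is fixed},\qquad (p,q)=\Big(\frac1{2n+2},\frac14\Big)\ \text{ otherwise}.
$$
*There is $C=C(n,\nu,\delta,\kappa)$ such that the following hold for all $\tau\ge0$, $k\ge(2n+\nu)(\delta+1)$ and $r\ge\delta+1$.*

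(i) *For every $d\ge2$,*
$$
v_\tau-C(1+\tau)k^{-p}\le\operatorname{val}_k(\mathbf{SOS}_d)\le\operatorname{val}(\mathrm{REP}).
$$

(ii) *Suppose also that $Q=0$ and $y^T(S-\Omega/\kappa)y=\sum_i\ell_i(y)^2$ for linear forms with $\sum_i\|\ell_i\|_1^2\le\kappa$. Then*
$$
\operatorname{val}_k(\{0\})\ge v_\tau-C(1+\tau)k^{-q}.
$$

(iii) *Without the additional hypothesis of* (ii), *$\operatorname{val}^{\rm sp}_r\ge v_\tau-C(1+\tau)r^{-q}$.*

*Proof.* In (i) and (ii), take $r=\lfloor k/(2n+\nu)\rfloor$. Put
$$
\mathcal N_r=\sum_\alpha b_\alpha\mathcal M_r\subset\mathcal K_{(2n+\nu)r}.
$$
Since $\sum_\alpha b_\alpha=1$, this cone contains $\mathcal M_r$.

We first glue the local certificates. Let $\zeta\in[r^{-1/2},1]$, and choose points $a_\alpha\in[-1,1]^n$ with $\|a_\alpha-x^\alpha\|_\infty\le\zeta$. We have
$$
|x-a_\alpha|^2=2|x-x^\alpha|^2+2|x^\alpha-a_\alpha|^2-|x-2x^\alpha+a_\alpha|^2 .
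$$
Applying Lemma 2.1 to the last square gives $D_{a_\alpha}\le_r2|x-x^\alpha|^2+C\zeta^2$. Also,
$$
\sum_\alpha b_\alpha|x-x^\alpha|^2=\frac{n-|x|^2}r\le_r\frac{2n}r,
$$
because $1+x_i^2\in\mathcal K_2$. Hence $C\zeta^2-\sum_\alpha b_\alpha D_{a_\alpha}\in\mathcal N_r$.

Multiply (2.3) at $a=a_\alpha$ by $b_\alpha$ and sum. With
$$
\widehat F=\sum_\alpha b_\alpha F(a_\alpha),\qquad E=\sum_\alpha b_\alpha\|y-\xi^{a_\alpha}\|_P^2,
$$
we obtain
$$
\theta(f-\widehat F)-E+C(\eta^2+\zeta^2+\chi\zeta)\in\mathcal N_r. \tag{3.1}
$$
Take $\eta=\zeta$ if $Z$ is fixed and $\eta=\sqrt\zeta$ otherwise. The constant term in (3.1) is then at most $C\eta^2$.

Suppose that $E+C\eta^2$ lies in the cone of the relaxation under consideration. Adding it to (3.1) and dividing by $\theta$ shows that this cone contains
$$
f-\widehat F+C(1+\tau)\eta . \tag{3.2}
$$
Since $\widehat F-v_\tau\in\mathcal N_r$, the relaxation then has value at least $v_\tau-C(1+\tau)\eta$. It remains to treat $E$ in each case.

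(i) Choose the $a_\alpha$ from a uniform grid with $\lceil1/\zeta\rceil^n$ points. Modulo $\ker P$, the vectors $\xi^{a_\alpha}$ then span a space of dimension $N\le(2/\zeta)^n$. Take a $P$-orthonormal basis $\varrho_1,\dots,\varrho_N$ of this space, and put
$$
\ell_i(y)=\varrho_i^TPy,\qquad \sigma(y)=\|y\|_P^2-\sum_{i=1}^N\ell_i(y)^2 .
$$
By Bessel's inequality, $\sigma$ is a nonnegative quadratic form, so $\sigma\in\mathbf{SOS}_2$. For every $\alpha$,
$$
\|y-\xi^{a_\alpha}\|_P^2=\sigma(y)+\sum_{i=1}^N\big(\ell_i(y)-\ell_i(\xi^{a_\alpha})\big)^2. \tag{3.3}
$$

On $[-1,1]^m$ we have $|\ell_i(y)|\le\|y\|_P\le C$. Thus $C\pm\ell_i\in\mathcal K_1$, however many variables $\ell_i$ involves. Moreover $|\ell_i(\xi^{a_\alpha})|\le C$. By Lemma 2.1 in one variable, each square in (3.3) belongs to $\mathcal K_r$ after adding $C/r$.

The form $\sigma$ is the same for all $\alpha$, and the $b_\alpha$ sum to one. Therefore
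$$
E+CN/r\in\sigma+\mathcal K_{(n+1)r}.
$$
Choose $\zeta=r^{-1/(n+2)}$ if $Z$ is fixed and $\zeta=r^{-1/(n+1)}$ otherwise. Then $\zeta\ge r^{-1/2}$, $N/r\le C\eta^2$ and $\eta=r^{-p}$. This proves (i).

(ii) Take $a_\alpha=x^\alpha$ and $\zeta=r^{-1/2}$, so that $\eta=r^{-q}$. Here $\xi^a=y^a$, and (2.2) reads
$$
P=(4\kappa+2)(S-\Omega/\kappa)+(1+1/\kappa)\Omega .
$$
So $\|y\|_P^2$ is a sum of squares of linear forms $\ell$ with $\sum\|\ell\|_1^2\le C$. Lemma 2.1 gives $\ell(y-y^a)^2+16\|\ell\|_1^2/r\in\mathcal K_r$. Hence $E+C/r\in\mathcal K_{(n+1)r}$.

(iii) Make the same choices of $a_\alpha$ and $\zeta$ as in (ii). By definition, $E\in\sum_\alpha b_\alpha\mathbf{SOS}_2[y]$. □

**Remark 3.2 (Upper-level constraints and approximate solutions).**

(i) No exact penalty is needed if a small violation is tolerated. We have $|f|\le2\kappa$ on the cube. For $\beta>0$ and $\tau=4\kappa/\beta$, it follows that $v_\tau$ is at least the optimal value of (REP) with the constraints relaxed to $h_j\le\beta$.

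(ii) The dual relaxations provide approximate solutions. Let $\mathcal L$ be a linear functional that is nonnegative on the cone of the relaxation, with $\mathcal L(1)=1$. The numbers $\mathcal L(b_\alpha)$ form a probability vector, and (3.2) gives
$$
\sum_\alpha\mathcal L(b_\alpha)F(a_\alpha)\le\mathcal L(f)+C(1+\tau)\eta .
$$
Sample $a_\alpha$ from this distribution and solve one monotone variational inequality. The result is an equilibrium whose expected penalized cost exceeds $\mathcal L(f)$ by at most the error in Theorem 3.1.

### 3.2 The importance of the SOS block

When $Z=[-1,1]^m$, the natural bound for the two multipliers of coordinate $i$ is the maximum of $|\Gamma_i|$ over the cube. The next theorem allows any $R_l$ at least this large.

**Theorem 3.3 (Failure of the LP, DSOS and SDSOS relaxations).** *For every sufficiently large $k$, there is an instance with $m\le k^{150}$ and the following properties.*

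(i) *It has $Z=[-1,1]^m$, a strongly monotone linear map $\Gamma$, the objective $f=-|y|^2/m$, and no constraints $h_j$. Assumptions A–C hold with $n=\nu=1$, $\delta=2$ and $\kappa=3$.*

(ii) *$\operatorname{val}_2(\mathbf{SOS}_2)=\operatorname{val}(\mathrm{REP})=0$.*

(iii) *With multiplier bounds as above, and for every $d$,*
$$
\operatorname{val}_k(\{0\})\le\operatorname{val}_k(\mathbf{DSOS}_d)\le\operatorname{val}_k(\mathbf{SDSOS}_d)\le-1=\min_{[-1,1]^m}f .
$$

All implied constants in this subsection are absolute.

**The instance.** Put
$$
K=2k,\qquad \vartheta=K^{-5},\qquad \gamma=K^4,\qquad D=K^{20}.
$$
We use two published results.

* There is a simple $2D$-regular graph $\mathcal G$ of girth at least $7$ on $m\le(2D)^7$ vertices [8]. For large $k$ this gives $m\le k^{150}$.
* Every $D$-regular bipartite graph has an edge signing whose signed adjacency matrix has norm at most $2\sqrt{D-1}$ [16].

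Give $\mathcal G$ an Eulerian orientation, so that every vertex has $D$ incoming and $D$ outgoing arcs. Apply the second result to the bipartite graph of tails and heads. We obtain a matrix $(\sigma_{ij})$ of norm at most $2\sqrt D$, with $\sigma_{ij}=\pm1$ if $i\to j$ and $\sigma_{ij}=0$ otherwise. Define
$$
u_i(y)=\frac1{\vartheta D}\sum_{j:\,i\to j}\sigma_{ij}y_j,\qquad \Gamma(x,y)=\frac2{3m}\big(y-\gamma u(y)\big).
$$

The map $\gamma u$ has norm at most $2\gamma/(\vartheta\sqrt D)=2/K\le1/2$. Hence $I_m/(3m)\preceq S\preceq I_m/m$. Taking the coordinates as blocks, with weights $1/m$, verifies (i).

The unique equilibrium is $y=0$. Identity (2.4) gives $-\langle\Gamma,y\rangle\in\mathcal K_2$, and
$$
f=-3\langle\Gamma,y\rangle+\big(3\|y\|_S^2-|y|^2/m\big).
$$
The last term is a nonnegative quadratic form, which proves (ii).

**A functional on the discrete cube.** For each vertex $v$, let $z_v$ be uniform on $\{-1,1\}$ and let $t_v$ be uniform on $\{1,1+1/K\}$, all independently. Put
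$$
w_j=z_j+\vartheta\sum_{v:\,v\to j}\sigma_{vj}t_vz_v .
$$
Every function on $\{-1,1\}^m$ has a unique multilinear expansion. Writing $y^B=\prod_{j\in B}y_j$, define a linear functional by
$$
\mathcal L(y^B)=\mathbb E\prod_{j\in B}w_j .
$$

For disjoint vertex sets $I$ and $B$, signs $\varepsilon_i$ and integers $a_i\ge0$ ($i\in I$), consider the function and the random variable
$$
\mu=y^B\prod_{i\in I}\frac{1+\varepsilon_iy_i}2\Big(\varepsilon_iu_i-\frac1\gamma\Big)^{a_i},\qquad
\widehat\mu=z^B\prod_{i\in I}\mathbf 1[z_i=\varepsilon_i]\,t_i^{a_i}. \tag{3.4}
$$
The next lemma says that $\mathcal L$ treats $(y_i,u_i)$ almost as the independent pairs $(z_i,t_iz_i)$.

**Lemma 3.4.** *If $|I|+|B|\le K$ and $\sum_ia_i\le K$, then $|\mathcal L(\mu)-\mathbb E\widehat\mu|\le\rho\,2^{-|I|}$, where $\rho=O(K^{-3})$.*

*Proof.* Put $J(y)=\prod_{i\in I}(1+\varepsilon_iy_i)$. We prove that
$$
\mathcal L\Big(J\,y^B\prod_{i\in I}(\varepsilon_iu_i)^{a_i}\Big)=\mathbf 1[B=\emptyset]\prod_{i\in I}\mathbb E\,t_i^{a_i}+O(K^{-3}). \tag{3.5}
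$$
This suffices. Indeed, the right side is $O(1)$ since $(1+1/K)^K\le e$. Expanding the shifts $1/\gamma$ in (3.4) adds terms of the same type, with total weight at most $(1+1/\gamma)^K-1=O(K^{-3})$.

List each $i\in I$ exactly $a_i$ times, as $i_1,\dots,i_N$. Choose an out-neighbor $j_h$ of $i_h$ uniformly and independently for each $h$. The left side of (3.5) is the average of
$$
X=\vartheta^{-N}\Big(\prod_h\varepsilon_{i_h}\sigma_{i_hj_h}\Big)\,\mathcal L\Big(J\,y^B\prod_hy_{j_h}\Big).
$$
Call $h$ *bad* if, in the undirected graph $\mathcal G-i_h$, the vertex $j_h$ is at distance at most two from a vertex of $I\cup B$ or from some $j_{h'}$ with $h'\ne h$. Call it *good* otherwise. Let $b$ be the number of bad indices.

*Step 1: the value of $X$.* Reduce the argument of $\mathcal L$ using $y_j^2=1$, and using $y_iJ=\varepsilon_iJ$ for $i\in I$. It becomes
$$
\pm J\,y^{B'}\prod_{h\text{ good}}y_{j_h},
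$$
where $B'$ is disjoint from $I$ and consists of elements of $B$ and of bad $j_h$. This polynomial is multilinear, so $\mathcal L$ is computed by substituting $w$ for $y$ and taking expectations.

Let $h$ be good. Apart from $z_{i_h}$, none of the signs occurring in $w_{j_h}$ occurs in another factor. For the factor containing $w_{i_h}$, this holds because $\mathcal G$ is simple and has no triangles. For the other factors it follows from the definition of a good index. Averaging over these signs replaces $w_{j_h}$ by $\vartheta\sigma_{i_hj_h}t_{i_h}z_{i_h}$. Thus
$$
X=\pm\vartheta^{-b}\,\mathbb E\Big[J(w)\,w^{B'}\prod_{h\text{ good}}\varepsilon_{i_h}t_{i_h}z_{i_h}\Big]. \tag{3.6}
$$
If $b=0$, the sign is positive and $B'=B$.

Let $j\in I\cup B'$. Suppose that an in-neighbor $v$ of $j$ is neither in $I\cup B'$ nor an in-neighbor of another vertex of that set. Then $z_v$ occurs in only one factor of (3.6), so its term can be deleted from $w_j$.

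We have $|I\cup B'|\le2K$, and two vertices have at most one common neighbor. So at most $4K$ in-neighbors of $j$ remain, and after these deletions $|w_j-z_j|\le8K\vartheta$. The variables $1+\varepsilon_iz_i$ are independent and nonnegative with mean one. Replacing $w$ by $z$ therefore changes the expectation in (3.6) by at most
$$
e\big((1+8K\vartheta)^{2K}-1\big)=O(K^{-3}).
$$
Consequently $|X|=O(\vartheta^{-b})$. For $b=0$, the value of $X$ is given by the right side of (3.5).

*Step 2: bad indices are rare.* Given vertices $i$ and $v$, at most one neighbor of $i$ is within distance two of $v$ in $\mathcal G-i$. Otherwise $\mathcal G$ would contain a cycle of length at most six.

Fix $s$ indices, and for each of them fix a witness to its badness. A witness is a vertex of $I\cup B$ or another index. There are at most $(2K^2)^s$ such choices.

On the chosen indices, the witness relation has out-degree at most one and no loops. Its cycles are therefore disjoint and have length at least two. Remove one index from each cycle, leaving at least $s/2$ indices. Reveal all the other $j_h$ first, and then reveal the remaining ones so that each comes after its witness. Each remaining index meets its witness condition with conditional probability at most $1/D$. Hence $\Pr(b=s)\le(2K^2/\sqrt D)^s$, and
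$$
\sum_{s\ge1}\vartheta^{-s}\Pr(b=s)\le\sum_{s\ge1}(2K^{-3})^s=O(K^{-3}).
$$
Together with Step 1, this proves (3.5). □

*Proof of Theorem 3.3(iii).* Rescaling the multipliers preserves the SDSOS cone. We may therefore measure the multipliers and their bounds in units of $2/(3m)$. Let $\lambda_i^\pm$ be the multiplier of $1\mp y_i\ge0$. Every bound $R$ then satisfies $R\ge\gamma/\vartheta$, and the equations (2.1) become
$$
y_i-\gamma u_i+\lambda_i^+-\lambda_i^-=0,\qquad \lambda_i^\pm(1\mp y_i)=0 .
$$
Extend $\mathcal L$ to $\mathbb R[x,y,\lambda]$ by the substitution
$$
x=0,\qquad \lambda_i^\pm=\frac{1\pm y_i}2\,(\pm\gamma u_i-1).
$$
All the equations now hold identically on $\{-1,1\}^m$. Also $\mathcal L(1)=1$ and $\mathcal L(f)=-1$.

*Products.* A factor $\pm\widehat H$ becomes $0$, and a factor $1\pm\widehat H$ becomes $1$. Each factor $1-g_l/\bar g_l$ is a nonnegative combination of $1$ and the $1\pm y_i$. It therefore suffices to treat products of at most $k$ factors of the forms $1\pm y_i$, $\lambda_i^\pm$ and $1-\lambda_i^\pm/R$.

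The product of the factors of the first two kinds is either zero or a positive multiple of some $\mu$ in (3.4) with $B=\emptyset$. In the latter case, Lemma 3.4 gives $\mathcal L(\mu)\ge(1-\rho)2^{-|I|}$.

Now expand the factors of the third kind. A term containing $s$ further multipliers is zero, or is a multiple of a function (3.4) with index set containing $I$ and coefficient at most $\vartheta^s$ in absolute value. So the terms with $s\ge1$ contribute in total at most
$$
(e+\rho)\big((1+\vartheta)^k-1\big)2^{-|I|}=O(K^{-4})\,2^{-|I|}
$$
in absolute value. Hence $\mathcal L\ge0$ on $\mathcal K_k$ for large $k$.

*Binomial squares.* After the substitution, a monomial of degree at most $k$ is a scalar multiple, possibly zero, of a function (3.4) in which all $a_i\ge1$. Let $\mu$ and $\mu'$ be two such functions, with index sets $I$ and $I'$. Write $\|\cdot\|$ for the $L^2$-norm of a random variable.

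Either both $\mu\mu'$ and $\widehat\mu\widehat\mu'$ vanish, or they form a pair (3.4) with index set $I\cup I'$, up to a common sign. Since $\|\widehat\mu\|^2\ge2^{-|I|}$, Lemma 3.4 gives
$$
|\mathcal L(\mu\mu')-\mathbb E\widehat\mu\widehat\mu'|\le\rho\,\|\widehat\mu\|\,\|\widehat\mu'\|. \tag{3.7}
$$
In particular $\mathcal L(\mu^2)\ge0$, which settles the case $\mu=\mu'$.

Otherwise, consider the correlation $|\mathbb E\widehat\mu\widehat\mu'|/(\|\widehat\mu\|\|\widehat\mu'\|)$. It is a product over vertices of numbers in $[0,1]$. At some vertex, the two factors are distinct members of the list $1$, $z_i$, $\mathbf 1[z_i=\varepsilon]t_i^a$ with $1\le a\le k$.

Their correlation is at most $1/\sqrt2$, unless both have the same indicator and different exponents $a,a'$. In that case it is the cosine of the angle between $(1,\beta^a)$ and $(1,\beta^{a'})$, where $\beta=1+1/K$. The sine of this angle is
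$$
\frac{|\beta^a-\beta^{a'}|}{\sqrt{(1+\beta^{2a})(1+\beta^{2a'})}}\ge\frac1{(1+e)K}\ge\frac1{4K}.
$$
So the correlation is always at most $1-1/(32K^2)$.

For large $K$ we have $2\rho\le1/(32K^2)$. By (3.7), the matrix of $\mathcal L$ on the pair $\mu/\|\widehat\mu\|$, $\mu'/\|\widehat\mu'\|$ is then diagonally dominant, and hence positive semidefinite. Thus $\mathcal L$ is nonnegative on the square of every binomial of degree at most $k$.

*Conclusion.* Suppose that $f-t=p+\sigma$ with $p\in\mathcal K_k$ and $\sigma\in\mathbf{SDSOS}_d$. All factors have degree at most two, so $\deg\sigma\le2k$. Leading forms of squares cannot cancel. Every binomial in $\sigma$ therefore has degree at most $k$, whatever $d$ is. Applying $\mathcal L$ gives $-1-t\ge0$. □

## 4 Applications to electric vehicle fleets under uncertain constraints

The charging model of [5] schedules one vehicle. We consider an operator facing $N$ vehicles, in a game of the type studied in [10, 15].

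**A model for tariff design.** Over $T$ periods, the operator chooses a tariff $x\in[-1,1]^T$. Vehicle $i$ chooses a net charging profile $y_i\in[-1,1]^T$, where negative entries mean discharging. Put $\bar y=N^{-1}\sum_iy_i$.

Demand, battery and shared feeder constraints are linear in $y$ and must hold for every $v\in V$. They define a fixed polytope $Z$, assumed nonempty. The marginal cost of vehicle $i$ is
$$
\mu y_i+(Wy)_i+\pi(x,\bar y).
$$
Here $\mu>0$ models battery wear, and $\pi$ is a polynomial price map that is monotone in $\bar y$. The matrix $W$ describes interactions between vehicles and satisfies $W+W^T\succeq0$ and $\|W\|\le1$. The operator minimizes a polynomial $\varphi(x,\bar y)$, which may be nonconvex.

**Verifying assumptions.** Let $c=1/((\mu+1)T)$, and let $\Gamma$ be the vector of marginal costs multiplied by $c/N$. This scaling does not change the equilibria. Use the single block $Ay=\bar y$, with
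$$
M=c(\mu I+W)/N,\qquad \Phi=c\pi,\qquad Q=0 .
$$
Then $\|y\|_S\le1$ on the cube, and
$$
|\bar y|^2\le|y|^2/N\le\|y\|_S^2/(c\mu).
$$
Assumptions A–C therefore hold with $n=\nu=T$, and with $\delta,\kappa$ independent of $N$, $W$ and $Z$.

If $W=0$, then
$$
\|y\|_S^2-\frac{|\bar y|^2}\kappa=\frac{c\mu}N\sum_i|y_i-\bar y|^2+\Big(c\mu-\frac1\kappa\Big)|\bar y|^2 .
$$
For $\kappa\ge\max\{5,1/(c\mu)\}$, this verifies the additional hypothesis of Theorem 3.1(ii).

**Corollary 4.1.** *For this model, the SOS relaxation with $d=2$ has error $O(k^{-1/(T+2)})$, and the sparse relaxation has error $O(r^{-1/2})$. If $W=0$, the LP, DSOS and SDSOS relaxations have error $O(k^{-1/2})$. The constants depend only on $T,\mu,\pi,\varphi$. They do not depend on the number of vehicles, on their constraints or on the uncertainty polytope.*

## 5 Conclusions and outlook

Under Assumptions A–C, the level required by the bounded degree SOS hierarchy does not grow with the number of followers, and one quadratic block suffices. The DSOS and SDSOS hierarchies share this property under the additional condition of Theorem 3.1(ii). For general monotone interactions they can require size $\exp(m^{\Omega(1)})$. Thus the three cones of [5] have the same limit but can differ sharply in the level needed to approach it.

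We have not shown that the exponent $1/(n+2)$ is optimal, and we have not optimized the exponent $150$. It remains open whether a single SOS block forces the level to grow exponentially with $n$. Our proof also needs the high-dimensional matrices $M$ and $Q$ to be independent of $x$. Removing that restriction, and allowing nonlinear lower-level constraints, are natural next problems.
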